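# Greedy Recovery and Structured Random Matrices: A Quadratic Bottleneck for Individual Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For random sampling in an orthonormal system of $N$ functions bounded by $K$, coherence estimates guarantee that orthogonal matching pursuit (OMP) recovers an $s$-sparse vector without a wrong selection from $O(K^2s^2\ln N)$ samples. We show that the quadratic term cannot be removed, even for a single vector fixed before the samples are drawn. For large $s$, $N\ge2s$ and every $K\ge1$, the worst case over systems and vectors has exact order $K^2s(s+\ln N)$. If $K^2\ge C\ln s$, the order remains the same when the signs of the coefficients are independent Rademacher variables. For fixed signs and $CK^2s\le m\le cK^2s^2$ samples, OMP can be forced to make of the order of $K^2s^2/m$ wrong selections, and this rate is optimal up to logarithmic factors.

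**Keywords.** compressive sensing, orthogonal matching pursuit, bounded orthonormal systems, nonuniform recovery, random signs, lower bounds.

**AMS classification.** 15B52, 41A46, 60B20, 94A12, 94A20.

## 1 Introduction

Rauhut's notes [11] contain two kinds of recovery guarantee for random sampling in bounded orthonormal systems.

The first rests on coherence [11, Section 2.5 and Corollary 7.4]. It applies both to $\ell_1$-minimization and to orthogonal matching pursuit, and it needs a number of samples that is quadratic in the sparsity $s$.

The second kind is linear in $s$ up to logarithms and concerns $\ell_1$-minimization. Its simplest instance is the nonuniform result [11, Theorem 4.2], in which the support is fixed and the signs are random. These guarantees have since been sharpened considerably. Candès and Plan [4] removed the random signs. Burstein, Iosevich and Krause [3] improved the restricted isometry estimate for unitary matrices with entries of equal modulus, matching the lower bound of [1].

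We ask how far the guarantee for OMP can be improved if, as in the nonuniform theory, only one vector has to be recovered. There are good reasons to expect linear scaling. Tropp and Gilbert [13] proved it for Gaussian and Bernoulli matrices. Kunis and Rauhut [7] proved it for the first iteration with random Fourier samples, and observed it numerically for the whole algorithm.

For general bounded orthonormal systems this expectation fails. The factor $s^2\ln N$ can be replaced by $s^2+s\ln N$, and by nothing smaller. This holds for functions of constant modulus. It also holds for random signs, provided the bound $K$ may grow like $\sqrt{\ln s}$, which is within the range envisaged in [11, Remark 4.1].

The reason is that OMP orders nearly equal coefficients by their sampling errors. After many correct steps the residual has recorded these errors, and a column outside the support can detect them. With random signs, the algorithm must first be led to sort the signs as well. We achieve this by a chain reaction through blocks of doubling size.

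The systems are constructed for this purpose, and we make no claim about the trigonometric system.

## 2 Recovery via Orthogonal Matching Pursuit

### 2.1 Preliminaries and Notation

For $A\in\mathbb C^{m\times N}$ let $\tilde A=m^{-1/2}A$, with columns $\tilde a_k$, and put
$$H=\tilde A^*\tilde A-\mathrm{Id}.$$
We write $H_{I,J}$ for submatrices and $\|\cdot\|$ for the operator norm on $\ell_2$. The vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. The restricted isometry constants are $\delta_s=\max_{|I|\le s}\|H_{I,I}\|$. The letters $C,c$ denote positive universal constants.

### 2.2 The Algorithm

Let $x$ have support $S$. OMP starts from $T_0=\emptyset$. The residual $r_j$ is the component of $\tilde Ax$ orthogonal to the columns indexed by $T_j$. We set
$$c^{(j)}=\tilde A^*r_j,\qquad \lambda_j=\|c^{(j)}\|_\infty,$$
and call $|c^{(j)}_k|$ the *score* of $k$. If $r_j=0$, the algorithm stops. Otherwise it adds an index of maximal score to $T_j$. Its current approximation is the least squares solution supported on $T_j$. All results hold for every way of breaking ties.

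An index outside $S$ is *wrong*. We say that OMP *succeeds* if it recovers $x$ in $|S|$ iterations, which excludes wrong selections.

**Lemma 2.1.** *Let $T=T_j$ and $U=S\setminus T$, and assume $\|H_{S\cup T,S\cup T}\|\le\delta\le1/2$. Then $r_j=\tilde Aw$ with $w=x_U+v$, where $v$ is supported on $T$, and*
$$\|v\|_2\le2\delta\|x_U\|_2,\qquad c^{(j)}=w+Hw,\qquad \|r_j\|_2^2=\|\tilde Ax_U\|_2^2-\|\tilde Av\|_2^2 .$$
*If $k$ is selected next, then $\|r_j\|_2^2-\|r_{j+1}\|_2^2\ge\lambda_j^2/\|\tilde a_k\|_2^2$.*

*Proof.* The normal equations give $v=-(\mathrm{Id}+H_{T,T})^{-1}H_{T,U}x_U$, and $-\tilde Av$ is an orthogonal projection of $\tilde Ax_U$. For the last claim, compare $r_{j+1}$ with the residual obtained by subtracting only the best multiple of $\tilde a_k$. □

Zhang [15] showed that a small restricted isometry constant implies recovery in $Cs$ iterations. Livshitz and Temlyakov [9] obtained $(1+\varepsilon)s$ iterations for random coefficients. We use the following quantitative statement, proved in Section 7.

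**Proposition 2.2.** *If $\delta_{2s}\le c/\ln(2s)$, then OMP recovers every $s$-sparse vector after at most $C\delta_{2s}^2\,s\ln^2(2s)$ wrong selections.*

## 3 Random Sampling in Bounded Orthonormal Systems

A *bounded orthonormal system with constant $K$* consists of orthonormal functions $\psi_1,\dots,\psi_N$ on a probability space with $\|\psi_k\|_\infty\le K$. Its sampling matrix is $A=(\psi_k(t_\ell))_{\ell,k}$, where $t_1,\dots,t_m$ are drawn independently from the underlying measure.

### 3.1 Nonuniform Recovery with Fixed Signs

**Theorem 3.1.** *Let $K\ge1$ and let $q,s$ be integers with $1\le q\le cs$. There are a bounded orthonormal system with constant $K$ and $N\le2s$ elements, and a vector $x$ with exactly $s$ nonzero entries, each equal to $1$ or $1/2$, with the following property. Whenever*
$$CK^2s\le m\le cK^2s^2/q, \tag{3.1}$$
*with probability at least $1-e^{-cs}$ at least $q$ of the first $s$ indices selected by OMP are wrong.*

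*For $K=1$ the functions have constant modulus. For $K\ge\sqrt2$ they can be chosen real-valued.*

The proof is given in Section 5. For comparison, $\ell_1$-minimization recovers the same vector with high probability from $CK^2s\ln N$ samples [4]. The negative result for OMP in [10] concerns uniform recovery, where the bad vector may be chosen after the samples are known.

### 3.2 Nonuniform Recovery with Random Signs

The next theorem uses the Rademacher model of [11, Theorem 4.2]. In this model $CK^2s\ln^2(6N/\varepsilon)$ samples suffice for $\ell_1$-minimization, with failure probability $\varepsilon$.

**Theorem 3.2.** *Let $s\ge C$, $K^2\ge C\ln s$ and*
$$C\le m\le cK^2s^2. \tag{3.2}$$
*There are a real bounded orthonormal system with constant $K$ and $N\le s+1$ elements, a set $S$ of $N-1$ indices, and magnitudes $|x_k|\in[1/2,1]$, $k\in S$, with the following property. If the signs of $x$ on $S$ form a Rademacher sequence independent of the sampling points, then OMP selects the wrong index with probability at least $0.99$.*

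Here the system and the magnitudes depend on $m$ and $s$, but not on the signs or the sampling points. The proof is given in Section 6.

### 3.3 Optimality

**Theorem 3.3.** *Consider any bounded orthonormal system with constant $K$, and let $2\le s\le N$.*

*(a) Let $|S|\le s$ and $0<\varepsilon<1$. If $m\ge CK^2s(s+\ln(N/\varepsilon))$, then with probability at least $1-\varepsilon$ OMP succeeds for every vector with support $S$.*

*(b) Put $q=CK^2s^2\ln^4(2s)\ln(N)\ln(2m)/m$. If $q\le s$, then with probability at least $1-1/N$ OMP recovers every $s$-sparse vector after at most $q$ wrong selections.*

Part (a) is a routine combination of the argument in [12] with estimates of the kind used in [4]. Part (b) shows that the relation between $m$ and $q$ in (3.1) is optimal up to logarithms.

Let $m_{\rm fix}(s,N,K)$ be the least $m_0$ with the following property: for every $m\ge m_0$, every system of $N$ functions with constant $K$, and every fixed $x$ with at most $s$ nonzero entries, OMP succeeds with probability at least $1/2$. Define $m_{\rm rand}$ in the same way, with fixed magnitudes and Rademacher signs.

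**Corollary 3.4.** *For $s\ge C$, $N\ge2s$ and $K\ge1$,*
$$cK^2s(s+\ln N)\le m_{\rm fix}(s,N,K)\le CK^2s(s+\ln N).$$
*If $K^2\ge C\ln s$, the same bounds hold for $m_{\rm rand}(s,N,K)$.*

## 4 Tools from Probability Theory

### 4.1 Sample Covariance Matrices

We call a random vector $X$ subgaussian if $\mathbb E\exp(|\langle X,z\rangle|^2/C)\le2$ for all unit vectors $z$. The following standard estimate comes from Bernstein's inequality and a net argument, see [14, Theorem 5.39]. The proof is the same over $\mathbb C$.

**Lemma 4.1.** *Let $X_1,\dots,X_m\in\mathbb C^n$ be independent copies of a subgaussian vector with $\mathbb EXX^*=\mathrm{Id}$, and let $n\le p\le m$. With probability at least $1-2e^{-p}$,*
$$\Big\|\frac1m\sum_\ell X_\ell X_\ell^*-\mathrm{Id}\Big\|\le C\sqrt{p/m}.$$

**Lemma 4.2.** *Let $n$ be a square, and let $\varphi$ be uniform on $\{\varphi\in\{\pm1\}^n:\sum_k\varphi_k=\sqrt n\}$. Then $\mathbb E\varphi\varphi^*=\mathrm{Id}$ and $\varphi$ is subgaussian.*

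*Proof.* Squaring the constraint gives $\sum_{k\ne l}\varphi_k\varphi_l=0$, so exchangeability yields the first claim.

Permutation distributions are negatively associated [6]. Hence, for a unit vector $z\ge0$ and real $\lambda$,
$$\mathbb Ee^{\lambda\langle\varphi,z\rangle}\le\prod_k\mathbb Ee^{\lambda z_k\varphi_k}\le e^{|\lambda|+\lambda^2/2},$$
by Hoeffding's lemma and $\mathbb E\varphi_k=n^{-1/2}$. A general $z$ is a combination of four nonnegative vectors. □

We also use a consequence of symmetry and the Paley–Zygmund inequality. For a Rademacher sequence $\xi$ and a real vector $y$,
$$\mathbb P\big(\langle\xi,y\rangle\ge\|y\|_2/2\big)\ge3/32. \tag{4.1}$$

### 4.2 Thinning

Let $L\ge1$. Multiply all functions of a system with constant $K_0$ by $L\mathbf 1_E$, where $E$ is an independent event of probability $L^{-2}$. The result is a bounded orthonormal system with constant $LK_0$.

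Zero rows and a common factor do not affect OMP. Thus $m$ samples of the new system act as a binomial number $m'$ of samples of the old one. With $\bar m=m/L^2$, Chernoff's bound gives
$$\mathbb P(\bar m/2\le m'\le2\bar m)\ge1-2e^{-\bar m/8}. \tag{4.2}$$

### 4.3 Estimates for General Systems

We quote three results from [11], without their numerical constants.

1. If $|S|\le s$ and $m\ge CK^2s\ln(2s/\varepsilon)$, then $\|H_{S,S}\|\le1/2$ with probability at least $1-\varepsilon$ [11, Theorem 7.3].
2. If $\delta\le1/2$ and $m\ge C\delta^{-2}K^2s\ln^2(2s)\ln(N)\ln(2m)$, then $\delta_{2s}\le\delta$ with probability at least $1-1/N$ [11, Theorem 8.4].
3. Let $Y_\ell$ be independent, identically distributed, centered vectors with $\|Y_\ell\|_2\le B$ and $\mathbb E|\langle Y_\ell,z\rangle|^2\le\sigma^2$ for unit $z$. Then $Z=\|\sum_{\ell\le m}Y_\ell\|_2$ satisfies $Z\le2\mathbb EZ+C(\sigma\sqrt{mp}+Bp)$ with probability at least $1-e^{-p}$. This follows by rescaling [11, Theorem 6.25].

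## 5 Proof of the Lower Bound for Fixed Signs

### 5.1 The System

Let $\varepsilon>0$ be a small universal constant, to be fixed below. We may assume that $s$ is large in terms of $\varepsilon$. Choose disjoint index sets $S_0,S_1,D$ of sizes $s_0,s_1,s_2$, where $s_0$ and $s_2$ are squares and
$$s_0+s_1=s,\qquad\varepsilon s\le s_1\le2\varepsilon s,\qquad\varepsilon^{-4}q\le s_2\le4\varepsilon^{-4}q .$$
Then $N=s+s_2\le2s$ if the constant $c$ is small.

Take independent random objects: a sign $\omega$, a Rademacher sequence $\xi$ on $S_1$, and vectors $\varphi$ on $S_0$ and $\varphi'$ on $D$ as in Lemma 4.2. Put
$$\psi_k=\zeta\varphi_k\ \ (k\in S_0),\qquad\psi_k=\alpha\xi_k\ \ (k\in S_1),\qquad\psi_k=\zeta'\varphi'_k\ \ (k\in D),$$
with one of the two choices
$$(\alpha,\zeta,\zeta')=(1,\ e^{i\pi\omega/4},\ e^{-i\pi\omega/4})\qquad\text{or}\qquad(\alpha,\zeta,\zeta')=(\sqrt2\,\mathbf 1_{\{\omega=1\}},\ 1,\ \omega).$$
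In both cases $\mathbb E\alpha^2=1$, $\mathbb E\zeta\overline{\zeta'}=0$ and $\alpha\zeta=\alpha\overline{\zeta'}$. The system is therefore orthonormal, and the vector $(\psi_k)$ is subgaussian. The first choice has $K=1$. The second is real and has $K=\sqrt2$.

By Section 4.2 it suffices to prove the conclusion for these two systems when
$$\varepsilon^{-4}s\le m\le\varepsilon^8s^2/(16q). \tag{5.1}$$

Let $x$ equal $1/2$ on $S_0$, $1$ on $S_1$ and $0$ on $D$. Set
$$\eta=\sqrt{s/m}\le\varepsilon^2,\qquad h=\sqrt{s_0}/2,\qquad b=s_2^{-1/2}\mathbf 1_D .$$
The coefficient vectors $x_{S_0}$ and $b$ represent the functions $h\zeta$ and $\zeta'$. For $k\in S_1$ let $g_k=m^{-1}\sum_\ell\operatorname{Re}(\alpha\zeta\xi_k)(t_\ell)$. Then
$$\operatorname{Re}(Hx_{S_0})_k=hg_k,\qquad\operatorname{Re}(b^*H)_k=g_k. \tag{5.2}$$
So the errors that determine the order of selection in $S_1$ also couple $S_1$ to the wrong columns.

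### 5.2 Probabilistic Estimates

There is $C_0\ge1$, independent of $\varepsilon$, such that the following hold with probability at least $1-Ce^{-c(\varepsilon)s}$:
$$\|H\|\le C_0\eta,\qquad\|H_{S_1,S_1}\|\le C_0\sqrt\varepsilon\,\eta,\qquad|b^*Hx|\le\varepsilon^2\eta\sqrt s, \tag{5.3}$$
$$|\{k\in S_1:hg_k\ge\eta/8\}|\ge s_1/16. \tag{5.4}$$

The first two bounds follow from Lemma 4.1. The number $b^*Hx$ is an average of $m$ independent centered variables of subgaussian norm at most $C\sqrt s$, which gives the third.

For (5.4), note that $\sum_\ell(\operatorname{Re}\alpha\zeta)^2(t_\ell)\ge m/2$ with probability at least $1-e^{-m/8}$. Given the samples of $\omega$, the $g_k$ are independent Rademacher sums. By (4.1) and $s_0\ge s/2$, each satisfies $hg_k\ge\eta/8$ with probability at least $3/32$. Hoeffding's inequality gives (5.4).

The rest of the argument is deterministic. Put $\kappa=(200C_0)^{-2}$ and $\tau=2\lfloor\kappa s_1/2\rfloor$. We take $\varepsilon$ sufficiently small in terms of $C_0$.

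### 5.3 The Selected Indices Are Biased

Let $j\le\tau$, $T=T_j$ and $p=|T\cap S_0|$. In Lemma 2.1 we have $\|v\|_2\le2C_0\eta\sqrt s$. For $k\in S_1\setminus T$,
$$\operatorname{Re}c^{(j)}_k=1+hg_k+\operatorname{Re}\big(Hx_{S_1\setminus T}-Hx_{S_0\cap T}+Hv\big)_k .$$
At least $s_1/32$ of the indices in (5.4) are still unselected. Averaging over them and using the Cauchy–Schwarz inequality gives
$$\lambda_j\ge1+\frac\eta8-\sqrt{32}\,C_0\eta\Big(\sqrt\varepsilon+\sqrt\kappa+\frac{2C_0\eta}{\sqrt\varepsilon}\Big)\ge1+\frac\eta{16}. \tag{5.5}$$
In particular the algorithm has not stopped. By (5.3) all columns satisfy $\|\tilde a_k\|_2^2\le1+\eta/16$. Hence step $j$ lowers the squared residual norm by at least $\lambda_j$.

On the other hand, Lemma 2.1 gives
$$\|r_0\|_2^2-\|r_j\|_2^2=\|x_T\|_2^2+\operatorname{Re}x_T^*H(x+x_U)+\|\tilde Av\|_2^2 .$$
The first term is at most $j-3p/4$, and the last is at most $8C_0^2\eta^2s$. In the middle term we split both vectors along $S_0$ and $S_1$. By (5.2) and (5.3) it is at most
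$$2h\sum_{k\in T\cap S_1}g_k+2C_0\sqrt\varepsilon\,\eta s_1+\tfrac32C_0\eta\sqrt{sp}.$$
Moreover $\frac32C_0\eta\sqrt{sp}\le p/4+3C_0^2\eta^2s$ and $\eta^2s\le\varepsilon\eta s_1$.

For $\tau/2\le j\le\tau$ we have $j\ge\kappa s_1/4$, and we conclude that
$$\sum_{i<j}(\lambda_i-1)+\frac p2\le2h\sum_{k\in T\cap S_1}g_k+\frac{\eta j}{32}. \tag{5.6}$$
With (5.5) and $2h\le\sqrt s$ this yields
$$\sum_{k\in T\cap S_1}g_k\ge\frac{\kappa\varepsilon}{128}\,\eta\sqrt s+\frac p{2\sqrt s}. \tag{5.7}$$

### 5.4 Completing the Proof of Theorem 3.1

Suppose that $|T_\tau\cap D|<q$, and let $\tau/2\le j\le\tau$. Then
$$|b^*w|=|b^*v|\le\sqrt{q/s_2}\,\|v\|_2\le2C_0\varepsilon^2\eta\sqrt s .$$
Since $w=x-x_{T\cap S_1}-x_{T\cap S_0}+v$, (5.2) and (5.3) give
$$\operatorname{Re}b^*Hw\le\varepsilon^2\eta\sqrt s-\sum_{k\in T\cap S_1}g_k+\tfrac12C_0\eta\sqrt p+2C_0^2\eta^2\sqrt s .$$
We insert (5.7) and the inequality $\frac12C_0\eta\sqrt p\le p/(2\sqrt s)+C_0^2\eta^2\sqrt s$. For small $\varepsilon$ we obtain $|b^*c^{(j)}|\ge\varepsilon^2\eta\sqrt s$. Therefore, by (5.1),
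$$\lambda_j\ge\frac{|b^*c^{(j)}|}{\sqrt{s_2}}\ge\frac{\varepsilon^2s}{\sqrt{ms_2}}\ge2 .$$

Now take $j=\tau$ in (5.6). The left side is at least $\tau/2\ge\kappa\varepsilon s/4$. By (5.2) the right side is at most $2\|H\|s+\eta s\le3C_0\varepsilon^2s$. For small $\varepsilon$ this is a contradiction. □

## 6 Proof of the Lower Bound for Random Signs

In Section 5 the signs on $S_0$ made many columns add up to one known function. With random signs, OMP has to produce such an alignment itself, by removing from a block the coefficients of one sign. We arrange for each aligned block to cause the alignment of a block twice as large.

### 6.1 The System

We fix universal constants in the following order: a large $M$, then $\gamma=2^{14}M$, then a large power of two $n_0$, and finally a large $d_0$. In Sections 6.1–6.4, the constants $C$ and $C_1$ do not depend on these choices. For odd $d\ge d_0$ put
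$$\beta=\frac1{2\sqrt{n_0}},\qquad\Gamma=\frac\gamma\beta,\qquad n_i=2^in_0,\qquad u=\frac{64}{\Gamma n_d},\qquad\nu_i=u\sqrt{n_i},\qquad\rho=\frac1{u^2m}.$$
We assume $3d\rho\le1$. The choice of $d$ is made in Section 6.5.

The support is $S=\{0\}\cup B_1\cup\dots\cup B_d$ with $|B_i|=n_i$, so $|S|\le2n_d$. There is one further index, denoted $*$. The probability space is $[0,1]\times\{\pm1\}^S$ with the uniform measure, and $\xi$ is the second coordinate.

In $[0,1]$ choose pairwise disjoint intervals: $D_i$ of length $\rho$ for $1\le i\le d$, and $E_i,E_i'$ of length $\rho\Gamma^{-4}$ for odd $i$. The functions
$$y_i^\pm=\Gamma^2(2\rho)^{-1/2}(\mathbf 1_{E_i}\pm\mathbf 1_{E_i'})$$
are orthonormal. For even $i$, let $P_i$ be the orthogonal projection onto the constant vectors in $\mathbb R^{B_i}$, and let $\Pi_i=(\mathrm{Id}-2\beta^2P_i)^{1/2}$. Thus $\Pi_i=\mathrm{Id}-\beta'P_i$ with $0\le\beta'\le1$. Define
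$$\begin{aligned}
\psi_0&=y_1^+,\qquad\qquad\psi_*=y_d^-,\\
\psi_k&=\rho^{-1/2}\big(\sqrt{1-\Gamma^{-2}}\,\mathbf 1_{D_i}+\Gamma\mathbf 1_{E_i}\big)\xi_k&&(k\in B_i,\ i\text{ odd}),\\
\psi_k&=\rho^{-1/2}\mathbf 1_{D_i}(\Pi_i\xi_{B_i})_k+\beta n_i^{-1/2}(y_{i-1}^-+y_{i+1}^+)&&(k\in B_i,\ i\text{ even}).
\end{aligned}$$
An even block has Gram matrix $\Pi_i^2+2\beta^2P_i=\mathrm{Id}$, and each $y_i^\pm$ is used in only one place. The system is therefore orthonormal. It is bounded by $\Gamma^2\rho^{-1/2}$.

With Rademacher signs $\sigma_k$, let
$$x_0=\sigma_0/2,\qquad x_k=a_i\sigma_k\quad(k\in B_i),\qquad a_i=1-M\nu_i\in[1/2,1].$$
Since $x$ and $-x$ produce the same scores, we may assume $\sigma_0=1$.

### 6.2 Probabilistic Estimates

For $k\in B_i$ put
$$g_k=2^{-1/2}\Gamma^2u\sum_{\ell:\,t_\ell\in E_i}\xi_k(t_\ell)\ \ (i\text{ odd}),\qquad g_k=1\ \ (i\text{ even}),\qquad\theta_k=(-1)^i\sigma_kg_k .$$
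Here $t_\ell\in E_i$ refers to the first coordinate. For odd $i$, the empirical inner product of $\psi_k$ with each of $y_i^+$ and $y_i^-$ equals $\Gamma ug_k$.

For odd $i$ let $W_i=H_{B_i,B_i}$. For even $i$ let
$$W_i=\Pi_i\Big(u^2\sum_{t_\ell\in D_i}(\xi_{B_i}\xi_{B_i}^*)(t_\ell)-\mathrm{Id}\Big)\Pi_i .$$

**Lemma 6.1.** *With probability at least $0.99$ the following hold for all $1\le i\le d$.*

*(a) $\ |\sum_{B_i}\theta_k|\le n_i/\gamma$, $\ \sum_{B_i}\theta_k^+\ge n_i/8$, and $\ \sum_{B_i}\theta_k^4\le4n_i$.*

*(b) $\ \|(W_i)_{I,I}\|\le C_1\nu_i(|I|/n_i)^{1/4}$ for all $I\subset B_i$.*

*(c) For odd $i$, the empirical Gram matrix of $y_i^+,y_i^-$ differs from the identity by at most $\Gamma^2un_i^{1/4}$ in each entry.*

*Proof.* By Chebyshev's inequality, except with probability $3n_i^{-1/2}$, the number of samples in each of $D_i,E_i,E_i'$ differs from its mean by at most $n_i^{1/4}$ times the square root of the mean. The means are $u^{-2}$ and $\Gamma^{-4}u^{-2}$. This gives (c). For $d\ge d_0$, each count also lies between $1/2$ and $3/2$ times its mean and exceeds $3n_d$. We condition on the first coordinates of the samples.

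The $\theta_k$ are now independent and symmetric, with variances in $[1/4,1]$. Khintchine's inequality gives $\mathbb E\theta_k^4\le3(\mathbb E\theta_k^2)^2$ and $\mathbb E\theta_k^8\le105$. By Hölder's inequality, $\mathbb E\theta_k^+\ge1/(4\sqrt3)>1/8$. So (a) fails with probability at most $C\gamma^2/n_i$.

For (b), let $|I|=l$ and $L=l\ln(en_i/l)\le\min\{n_i,2\sqrt{ln_i}\}$. Apply Lemma 4.1 with $p=3L$ to the samples in $D_i$ and, for odd $i$, to those in $E_i$. A union bound over all $I$ costs probability at most $2/n_i$. Including the deviations of the counts, the $I\times I$ submatrices of
$$u^2\sum_{t_\ell\in D_i}\xi\xi^*-\mathrm{Id}\qquad\text{and}\qquad\Gamma^{-2}\Big(\Gamma^4u^2\sum_{t_\ell\in E_i}\xi\xi^*-\mathrm{Id}\Big)$$
have norm at most $Cu\sqrt L+un_i^{1/4}\le C\nu_i(l/n_i)^{1/4}$. This proves (b) for odd $i$.

For even $i$, the restriction of $P_i$ to vectors supported on $I$ has norm $\sqrt{l/n_i}$. Conjugation by $\Pi_i$ therefore adds at most $C\nu_i\sqrt{l/n_i}$.

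The exceptional probabilities sum to less than $0.01$ for large $n_0$. □

From now on we assume (a)–(c). The order in which OMP visits a block depends on the samples, so we need an estimate that holds for every order. We use the classical dyadic decomposition of a triangular matrix, see [8].

**Lemma 6.2.** *For every linear order on $B_i$ and every $F\subset B_i$,*
$$\sum_{k\in F}\Big|\sum_{l\succeq k}(W_i)_{kl}x_l\Big|\le7C_1\nu_i\sqrt{|F|n_i}.$$

*Proof.* For each $a$, cut the ordered block into $2^a$ equal intervals and keep the upper right quarter of each corresponding diagonal submatrix. At the finest level keep the diagonal itself. The resulting block diagonal matrices sum to the upper triangular part of $W_i$. By (b) their norms sum to at most $C_1\nu_i\sum_{a\ge0}2^{-a/4}\le7C_1\nu_i$. Now apply the Cauchy–Schwarz inequality. □

### 6.3 The Scores

Suppose that the selected set $T$ is contained in $S$, and let $U=S\setminus T$. We measure the alignment of the blocks by
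$$\mu_i=\frac{a_i}{n_i}\sum_{k\in U\cap B_i}\theta_k\quad(1\le i\le d),\qquad\mu_0=1,\qquad\mu_{d+1}=0 .$$
Put $\phi_i=p_i\mu_{i-1}+p_i^{-1}\mu_{i+1}$, where $p_i=2^{-1/2}$ for odd $i$ and $p_i=1/2$ for even $i$.

**Lemma 6.3.** *The columns indexed by $S$ are linearly independent, and $|c_k-x_k|\le1/4$ for all $k\in U$. If $0\notin T$, then for $k\in U\cap B_i$,*
$$|c_k|=1+\nu_i(-M-\gamma\theta_k\phi_i+e_k)+\sigma_k(W_ix_{U\cap B_i})_k,\qquad|e_k|\le1+|\theta_k|. \tag{6.1}$$
*Furthermore,*
$$|c_*|\ge64|\mu_d|-1. \tag{6.2}$$

*Proof.* Write $H_{S,S}=W+Y+Z$, where the three symmetric matrices are as follows.

- $W$ is block diagonal with blocks $W_i$.
- $Y$ couples each odd block to its neighbors. For $k$ in an odd block $B_i$ and $l\in B_{i\pm1}$, we have $Y_{kl}=\gamma ug_k/\sqrt{n_{i\pm1}}$. For $k\in B_1$, we have $Y_{k0}=\Gamma ug_k$.
- $Z$ comes from the errors in Lemma 6.1(c). It involves only the even blocks and the index $0$.

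For $k$ in an even block $B_i$, row $k$ of $Z$ has $\ell_1$-norm at most $C\beta^2\Gamma^2un_i^{1/4}$. This includes the entry $Z_{k0}$ for $i=2$, because $n_2^{-1/2}=\beta$. The bound equals $C\gamma^2n_i^{-1/4}\nu_i$, which is at most $\nu_i/2$ for large $n_0$.

Row $0$ of $Y$ and row $0$ of $Z$ have $\ell_1$-norm at most $u$ times a number depending only on $\gamma$ and $n_0$. This is at most $\nu_d$ for $d\ge d_0$.

By Lemma 6.1(a), $\sum_{B_i}g_k^2\le2n_i$. Since $Y$ is block tridiagonal, it follows that $\|H_{S,S}\|\le C\gamma\nu_d$, and hence
$$\|H_{S,S}\|\,\|x\|_2\le C\gamma un_d\le C/\sqrt{n_0}.$$
For large $n_0$, Lemma 2.1 now gives the first two assertions, together with $\|v\|_2\le C/\sqrt{n_0}$. In particular $|c_k|=\sigma_kc_k$ for $k\in U$.

Let $k\in U\cap B_i$. The entries of $Y$ give
$$\sigma_k(Yx_U)_k=-\gamma\nu_i\theta_k\phi_i .$$
For $i=1$ this uses $\Gamma x_0=\gamma\sqrt{n_0}$. Next, $|(Zx_U)_k|\le\nu_i/2$. Finally, row $k$ of $H_{S,S}$ has $\ell_2$-norm at most $C\gamma\nu_i(1+|\theta_k|)$. For large $n_0$ this gives $|(Hv)_k|\le\nu_i(1+|\theta_k|)/2$, and (6.1) follows.

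On $S$, row $*$ of $H$ has entries $\Gamma ug_k$ on $B_d$, entries of modulus at most $\beta n_{d-1}^{-1/2}\Gamma^2un_d^{1/4}$ on $B_{d-1}$, and zeros elsewhere. The contribution of $x_{U\cap B_d}$ to $c_*$ has modulus $\Gamma un_d|\mu_d|=64|\mu_d|$. The contributions of $x_{U\cap B_{d-1}}$ and $v$ are together at most $C\gamma n_d^{-1/4}\le1$. This proves (6.2). □

### 6.4 The Chain Reaction

Assume that OMP never selects $*$. Then it selects all of $S$. When it selects $0$, the maximal score is at most $3/4$. So there is a first step $\tau$ with $\lambda_\tau<1$, and $0\notin T_\tau$.

We first show that until then OMP removes almost no indices with $\theta_k>0$.

**Lemma 6.4.** *For all $j\le\tau$ and $1\le i\le d$, we have $\sum_{k\in T_j\cap B_i}\theta_k^+\le n_i/\gamma$. Consequently $\mu_i\ge-2/\gamma$ at these steps.*

*Proof.* The consequence follows from Lemma 6.1(a). We prove the first claim by induction on $j$, the case $j=0$ being trivial.

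By the induction hypothesis, $\phi_i\ge-5/\gamma$ at all steps before $j$. Let $F=\{k\in T_j\cap B_i:\theta_k>0\}$ and $f=|F|/n_i$, and order $B_i$ by time of selection. Each $k\in F$ had score at least $1$ when it was selected. So (6.1) gives
$$M-1\le6\theta_k+\nu_i^{-1}\Big|\sum_{l\succeq k}(W_i)_{kl}x_l\Big| .$$
By Hölder's inequality and Lemma 6.1(a), $\sum_F\theta_k\le\sqrt2f^{3/4}n_i$. Summing over $F$ and using Lemma 6.2, we get
$$(M-1)f\le(9+7C_1)\sqrt f .$$
Therefore
$$\frac1{n_i}\sum_{k\in F}\theta_k\le\sqrt2\Big(\frac{9+7C_1}{M-1}\Big)^{3/2}\le\frac1{2^{14}M}=\frac1\gamma ,$$
provided $M$ is large in terms of $C_1$. □

**Lemma 6.5.** *At step $\tau$ we have $\mu_i\ge1/32$ for $0\le i\le d$.*

*Proof.* This holds for $i=0$. If it holds for $i-1$, then Lemma 6.4 gives $\phi_i\ge1/64-4/\gamma\ge1/128$.

Let $V=\{k\in U\cap B_i:\theta_k<0\}$. All scores are below $1$. Summing (6.1) over $V$ and using $\|W_i\|\le C_1\nu_i$, we find
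$$\Big(\frac\gamma{128}-1\Big)\sum_{k\in V}|\theta_k|\le(M+1+C_1)n_i\le2Mn_i .$$
Thus $\sum_V|\theta_k|\le n_i/32$. By Lemma 6.1(a) and Lemma 6.4,
$$\mu_i\ge\frac12\Big(\frac18-\frac1\gamma-\frac1{32}\Big)\ge\frac1{32}.\qquad\square$$

Lemma 6.5 and (6.2) give $|c_*|\ge1$ at step $\tau$, contradicting $\lambda_\tau<1$. Hence OMP selects $*$.

### 6.5 Completing the Proof of Theorem 3.2

Write $R_d=(\Gamma n_d/64)^2$, so that $\rho=R_d/m$. Let $d$ be the largest odd integer with $2n_d\le s$ and $3dR_d\le m$. If $s$ and $m$ exceed a universal constant, then $d\ge d_0$.

By maximality, either $8n_d>s$ or $m<48(d+2)R_d$. The square of the uniform bound of the system is therefore at most
$$\Gamma^4/\rho=\Gamma^4m/R_d\le C'\max\{m/s^2,\ \ln s\}$$
with a universal $C'$. Under the hypotheses of the theorem this is at most $K^2$. □

## 7 Proofs of the Optimality Results

### 7.1 Proof of Proposition 2.2

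Put $\delta=\delta_{2s}\le1/4$. Let $F$ consist of the first $s$ wrong indices, or of all of them if there are fewer. Until the last of these is selected, all error vectors $w$ are supported in $S\cup F$.

For $a\in\mathbb Z$, let $F_a$ be the set of indices in $F$ selected with a score in $(2^{a-1},2^a]$. Put
$$\mathcal E_a=\sum_{k:\,|x_k|\le2^{a+1}}|x_k|^2 .$$

Consider the step at which the first element of $F_a$ is selected, and let $r$ be the residual. If $k\in U$ and $|x_k|>2^{a+1}$, then $|x_k|\le2|(Hw)_k|$. These indices contribute at most $4\delta^2\|w\|_2^2\le\|x_U\|_2^2/2$ to $\|x_U\|_2^2$. Hence $\|r\|_2^2\le3\mathcal E_a$.

List $F_a$ as $k_1,\dots,k_p$ in order of selection. Let $w_1,\dots,w_p$ be the corresponding error vectors, and set $w_i=0$ for $i>p$. The vectors $\tilde A(w_i-w_{i+1})$ are pairwise orthogonal and sum to $r$.

We use the Rademacher–Menshov argument. For a dyadic interval $J$ put $w_J=\sum_{i\in J}(w_i-w_{i+1})$. There are at most $L=2+\log_2s$ relevant dyadic lengths, and each $w_i$ is a sum of at most $L$ of the vectors $w_J$. Thus
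$$4^{a-1}|F_a|\le\sum_i|(Hw_i)_{k_i}|^2\le L\delta^2\sum_J\|w_J\|_2^2\le2L^2\delta^2\|r\|_2^2\le6L^2\delta^2\mathcal E_a .$$

Since $\sum_a4^{-a}\mathcal E_a\le6s$, we obtain $|F|\le144L^2\delta^2s<s$. So $F$ contains all wrong indices. At termination $\tilde Aw=0$ with $w$ supported in $S\cup F$, which forces $w=0$. □

### 7.2 Proof of Theorem 3.3

Part (b) follows from Proposition 2.2 and item 2 of Section 4.3.

For (a), item 1 gives $\|H_{S,S}\|\le1/2$ with probability at least $1-\varepsilon/2$. For $l\notin S$, apply item 3 to $Y=(\overline{\psi_k}\psi_l)_{k\in S}$, with
$$B=K^2\sqrt s,\qquad\sigma=K,\qquad\mathbb EZ\le K\sqrt{ms},\qquad p=\ln(2N/\varepsilon).$$
With probability at least $1-\varepsilon/2$ we get $\|H_{S,l}\|_2<1/(2\sqrt s)$ for all such $l$.

As long as $w\ne0$ is supported in $S$, it follows that
$$|c_l|<\frac{\|w\|_2}{2\sqrt s}\le\frac{\|c_S\|_2}{\sqrt s}\le\|c_S\|_\infty .$$
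Hence no wrong index is selected. □

### 7.3 Proof of Corollary 3.4

The upper bounds follow from Theorem 3.3(a).

Theorem 3.1 with $q=1$ and Theorem 3.2 give the lower bounds $cK^2s^2$. To have exactly $N$ functions, adjoin independent Rademacher variables. A successful run for the enlarged system would also be one for the original system.

It remains to prove the lower bound $cK^2s\ln N$ when $\ln N\ge C's$, with $C'$ large. This is a standard argument. Take $N$ independent Rademacher functions and a vector $x$ with $s$ entries $\pm1$. Let $p=\lfloor(\ln N)/5\rfloor$ and $10^{-5}ps\le m\le10^{-4}ps$.

By Lemma 4.1, with high probability all initial scores on $S$ are at most $1+Cs/\sqrt m\le2$. By (4.1), with high probability at least $m/8$ entries of $Ax$ have modulus at least $\sqrt s/2$. Split the rows into $p$ groups, each containing at least $m/(16p)$ of these entries.

Applying (4.1) in each group shows that a given wrong column has initial score at least $\frac1{16}\sqrt{ps/m}>2$ with probability at least $(3/32)^p\ge N^{-1/2}$. These columns are independent, so with high probability the first selection is wrong. Thinning, as in Section 4.2, supplies the factor $K^2$. □

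### 7.4 Notes

The mechanism of Section 5 is related to Freedman's screening paradox [5] and to the boosting attack of Blum and Hardt [2]. In both, variables chosen for their sampling errors combine into a strong spurious correlation. Here the selection is carried out by OMP itself, among correct indices and with noiseless data.

Two cases are not decided by our constructions. For real-valued systems we need $K\ge\sqrt2$, so real Hadamard matrices are not covered. For random signs we need $K^2\ge C\ln s$, because about $\ln s$ blocks must be shielded from each other by disjoint supports. We do not know the worst-case number of samples for random signs and bounded $K$.
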